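# Counting the Experiments That Identify Equilibrium Responses in Smooth Settable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many experiments are needed to predict the distribution of equilibrium responses when agents have unobserved heterogeneity of any dimension and each is observed once. An experiment is a feedback rule, such as a price schedule, whose intercept is varied over all values. We assume smooth responses with suitably integrable slopes, no sign constraints on prices or quantities, heterogeneity independent of the rule, and convexity or contraction conditions that make equilibrium unique. For profit maximizers choosing $k$ quantities, the least number of smooth experiments that predicts the outcome of every admissible rule is the Catalan number $C_k=1,2,5,14,\ldots$. For utility maximizers choosing $k$ goods and a numeraire it is $C_{k+1}-C_k=1,3,9,28,\ldots$. For $a$ joint responses to $b$ causes, without optimization, it is $\binom{a+b-1}{b}$. Thus simply setting the causes suffices only for a scalar response. For profit maximizers, setting the price or the quantity of each good in all $2^k$ ways, with shadow prices observed, suffices if and only if $k\le3$.

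JEL Classification Numbers: C14, C30, C90, D11, D21.

## 1 Introduction

The Cowles Commission wanted structural equations in order to predict behavior under arrangements that had never been tried (Marschak, 1953). Strotz and Wold (1960), and later Pearl (2000), gave these equations an experimental meaning: each describes what happens when its right-hand side variables are set from outside. Together these ideas suggest a program. One learns each part of an economy by setting its causes, and then connects the parts and solves for equilibrium.

The settable systems of White and Chalak (2006, 2009) are built for this program. Agents optimize, blocks of variables respond jointly, and responses depend on arbitrarily many unobservables. White and Chalak (2006) identify the distribution of a response to a setting under conditional exogeneity. They confine their identification results to recursive systems and leave mutual causality for later work.

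Heterogeneity obstructs the last step of the program. A cross section gives the distribution of responses at each setting, but does not say which responses at different settings belong to the same agent. Under feedback this matters, because the setting an agent ends up facing depends on that agent's own response function. A firm facing an upward-sloping supply of inputs is one example. A couple facing a progressive tax on two incomes is another.

We ask what must be learned about a population to predict its behavior under feedback, and how many experiments it takes. An experiment exposes agents to one feedback schedule and varies its intercept. Under the smoothness, integrability, independence, and convexity or contraction conditions of Section 2, the least sufficient number of smooth experiments is as follows.

| Agents with $k$ responses | $k=1$ | $2$ | $3$ | $4$ | General $k$ |
|---|---|---|---|---|---|
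| Profit maximizers | 1 | 2 | 5 | 14 | $C_k=\frac1{k+1}\binom{2k}{k}$ |
| Utility maximizers | 1 | 3 | 9 | 28 | $C_{k+1}-C_k$ |
| No optimization, $k$ causes | 1 | 3 | 10 | 35 | $\binom{2k-1}{k}$ |

These numbers are finite although both the heterogeneity and the set of schedules to be predicted are infinite dimensional. Linear schedules attain them, and no choice of smooth nonlinear schedules does better.

The closest earlier result is that of Blomquist, Kumar, Liang, and Newey (2015), extending Blomquist and Newey (2002). For one good and a numeraire, they show that choice distributions on linear budgets determine those on convex budgets under general heterogeneity. That is in essence the first column of the table, for which we claim no novelty. It is closely tied to Hoderlein and Mammen's (2007) identification of local average marginal effects for a scalar response; see also Hausman and Newey (2016). With several goods, Dette, Hoderlein, and Neumeyer (2016) obtain testable implications of Slutsky negativity, and Kono (2025) shows that average Slutsky symmetry cannot be tested from linear budgets. To our knowledge the other columns are new, both as upper and as lower bounds.

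Nonparametric treatments of simultaneous equations, such as Matzkin (2008) and Berry and Haile (2018), use one unobservable per equation and an invertible system. We impose neither restriction, but we require exogenous variation in schedules.

In the literature on cyclic causal models (Bongers, Forré, Peters, and Mooij, 2021), Hyttinen, Eberhardt, and Hoyer (2012) characterize the experiments that identify linear systems with fixed coefficients. Dadgostari and Nazemi (2026) recover equilibrium counterfactuals from interventional distributions when mechanisms are strictly monotone in their noise. We show that interventional distributions need not determine even the law of equilibrium once heterogeneous responses are joint.

Several mathematical ideas are borrowed. Averaging a random submanifold to obtain a differential form is a version of the Kac–Rice method (see Mathis and Stecconi, 2024). Gradient graphs are treated as currents by Fu (1989). Primitive forms represent Monge–Ampère operators in Lychagin (1979), and the operator we use for income effects is Rumin's (1994). The lower bounds use a device of Gromov (1986, Section 2.3.8) and a Littlewood–Paley decomposition. The main new technical step is to realize the resulting forms by actual populations of optimizing agents.

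Section 2 defines agents and experiments. Section 3 introduces the response form, which contains exactly the information needed to predict equilibrium. Section 4 gives the count. Section 5 treats markets and partitions, and Section 6 concludes. Proofs are in the Mathematical Appendix.

## 2 Settable Systems with Feedback

### 2.1 Agents and Populations

An agent has a joint response $y\in\mathbb R^a$ to causes $z\in\mathbb R^b$, where $a,b\ge1$.

**Definition 2.1** We consider three classes of agents.

(i) A *block* is a $C^1$ response function $r:\mathbb R^b\to\mathbb R^a$ whose *slope* $M=\partial r/\partial z$ has operator norm at most one.

(ii) A *firm* has $a=b=k$ and a $C^2$ revenue function $v$ on $\mathbb R^k$, with negative definite Hessian and $v(y)/|y|\to-\infty$ as $|y|\to\infty$. Its response $r(z)$ maximizes $v(y)-z\cdot y$. Its slope is $M=\partial r/\partial z$.

(iii) A *consumer* has $a=b=k$ and needs $e(y,\ell)$ units of a numeraire to reach utility $\ell\in\mathbb R$ with the bundle $y\in\mathbb R^k$. The function $e$ is $C^2$, its Hessian in $y$ is positive definite, and $e(y,\ell)/|y|\to\infty$ as $|y|\to\infty$. Also $\partial e/\partial\ell>0$, and $e(y,\cdot)$ is onto $\mathbb R$. The response $r(z,w)$ is demand at prices $z$ and income $w$. The slope is the Slutsky matrix $M=\partial r/\partial z+(\partial r/\partial w)r^{\top}$. ■

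We call firms and consumers *optimizers*. Their slopes are symmetric and negative definite. A firm behaves like a consumer without income effects, with $e=\ell-v(y)$. Quantities are net trades, and prices and incomes may have either sign. We write $\zeta$ for the argument of $r$, which is $(z,w)$ for consumers and $z$ otherwise.

A *population* is a family of agents of one class, indexed measurably by an unobserved random element $U$. Neither the dimension of $U$ nor the way it enters is restricted. We usually suppress $U$ in the notation. All populations satisfy the following condition.

**Assumption A.1** The expected absolute value of each minor of $M(\zeta)$ is locally integrable in $\zeta$. ■

This holds whenever slopes are bounded.

### 2.2 Schedules and Experiments

**Definition 2.2** For blocks, a *schedule* is a $C^1$ map $s:\mathbb R^a\to\mathbb R^b$ with $\sup\|\nabla s\|<1$. Given an *intercept* $t\in\mathbb R^b$, the *equilibrium response* is the solution $y$ of
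$$y=r(z),\qquad z=s(y)+t. \tag{1}$$
For optimizers, a schedule is the gradient $s=\nabla T$ of a convex $C^2$ tariff $T$. A firm maximizes $v(y)-T(y)-t\cdot y$, which again gives (1). A consumer chooses the best $y$ when left with $t_0-T(y)-t\cdot y$ units of the numeraire, and the intercept is $(t,t_0)$. We write $\tau$ for the intercept and $Y(s,\tau)$ for the equilibrium response. ■

The equilibrium response exists and is unique in each case. A matrix $S$ is *admissible* if $s(y)=Sy$ is a schedule. For blocks this means $\|S\|<1$. For optimizers it means that $S$ is symmetric positive semidefinite, so a linear schedule is a quadratic tariff.

**Assumption A.2** $U$ is independent of the schedule and intercept that the agent faces. ■

Everything may be read conditionally on covariates. Assumption A.2 is then the conditional exogeneity of White and Chalak (2006), imposed on the schedule and intercept. The realized cause $z$ remains endogenous.

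**Definition 2.3** The *experiment* $s$ reveals the law of $Y(s,\tau)$ for every $\tau$. Two populations are *equivalent* if they agree in every experiment. A list of experiments is *sufficient* for a class if any two populations of that class that agree in those experiments are equivalent. ■

The experiment $s=0$ is the ordinary one, which sets the causes. Any other experiment lets the causes react to the response. No experiment follows an agent from one intercept to another.

## 3 The Response Form

### 3.1 What Equilibrium Reveals

Let $\Lambda^m$ be the space of alternating $m$-forms generated by $dy_1,\ldots,dy_a,dz_1,\ldots,dz_b$. For an $a\times b$ matrix $M$, put
$$\alpha(M)=\bigwedge_{i=1}^a\Big(dy_i-\sum_jM_{ij}\,dz_j\Big)\in\Lambda^a .$$
Up to sign, its coefficients are the minors of $M$ of all sizes, including the empty minor $1$.

For $\alpha\in\Lambda^a$ and a $b\times a$ matrix $S$, let $\alpha[S]$ be the value of $\alpha$ on the vectors $(e_1,Se_1),\ldots,(e_a,Se_a)$, where the $e_i$ are the standard basis. Then
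$$\alpha(M)[S]=\det(I-MS). \tag{2}$$

For optimizers, put
$$\omega=\sum_i dy_i\wedge dz_i,\qquad P=\{\alpha\in\Lambda^k:\omega\wedge\alpha=0\}.$$
Elements of $P$ are called primitive. If $M$ is symmetric, then $\omega=\sum_i(dy_i-\sum_jM_{ij}dz_j)\wedge dz_i$, so $\alpha(M)\in P$. We write $\mathbb F=\Lambda^a$ for blocks and $\mathbb F=P$ for optimizers.

**Definition 3.1** The *response form* of a population is the $\mathbb F$-valued measure $\Gamma$ on $(y,\zeta)$-space given by
$$\langle\Gamma,\varphi\rangle=E\int\varphi(r(\zeta),\zeta)\,\alpha(M(\zeta))\,d\zeta$$
for continuous $\varphi$ with compact support. ■

Thus $\Gamma$ records two things: the law of the response at each setting, and the mean of each minor of the slope among agents who give a particular response. No density need exist.

Let $Z(s,\tau)$ be the realized setting $s(Y)+t$. For consumers it also includes the virtual income $t_0-T(Y)+s(Y)\cdot Y$.

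**Theorem 3.2** Suppose A.1 and A.2 hold.

(i) For every schedule $s$ and every continuous $\varphi$ with compact support,
$$\int E\,\varphi\big(Y(s,\tau),Z(s,\tau)\big)\,d\tau=\big\langle\Gamma[\nabla s(y)],\varphi\big\rangle .$$
Two populations agree in the experiment $s$ if and only if they have the same measure $\Gamma[\nabla s(y)]$.

(ii) Two populations are equivalent if and only if they have the same response form. If they are not equivalent, some linear schedule distinguishes them. ■

In particular, the law of the equilibrium response depends on the joint distribution of individual marginal effects only through the conditional means of their minors.

### 3.2 Restrictions on the Response Form

The components of $\Gamma$ are linked by differential equations, because agents neither appear nor vanish as settings change. Let $d$ be the exterior derivative, taken in the sense of distributions. For consumers we also need
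$$d_H=\sum_i dy_i\wedge\partial_{y_i}+\sum_j dz_j\wedge(\partial_{z_j}+y_j\partial_w),$$
which uses compensated price changes, and the linear bijection $L:\Lambda^{k-1}\to\Lambda^{k+1}$ given by $L\beta=\omega\wedge\beta$.

**Theorem 3.3** (i) Under A.1, the response form satisfies
$$d\Gamma=0\quad\text{(blocks and firms)},\qquad d_HL^{-1}d_H\Gamma=\partial_w\Gamma\quad\text{(consumers)}. \tag{3}$$

(ii) Conversely, let $\Delta$ be a $C^\infty$, compactly supported, $\mathbb F$-valued function of $(y,z)$ that satisfies (3). For consumers, regard $\Delta$ as constant in $w$. Then there are two populations of the given class, with bounded slopes, whose response forms differ by a positive multiple of $\Delta$. ■

Part (ii) lets us pass from a solution of a differential equation to a failure of identification. It holds even though every firm or consumer in both populations must solve a globally convex problem.

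## 4 Structural Identification with Finitely Many Experiments

### 4.1 The Number of Experiments

Put
$$N=\binom{a+b-1}{b}\ \text{ for blocks},\qquad N=C_k\ \text{ for firms},\qquad N=C_{k+1}-C_k\ \text{ for consumers}.$$

**Theorem 4.1** Suppose A.1 and A.2 hold, and fix one of the classes of Definition 2.1.

(i) There is a sufficient list of $N$ experiments with linear schedules, one of which is $s=0$.

(ii) No list of fewer than $N$ experiments with $C^\infty$ schedules is sufficient. More precisely, take any such list, any population, and any $\varepsilon\in(0,1)$. By replacing a fraction $\varepsilon$ of that population in two different ways, one obtains two populations that agree in every listed experiment but are not equivalent. ■

Since $N=1$ only when the response is scalar, ordinary experiments fail to determine equilibrium for every class of joint responses, however widely the causes are varied.

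The theorem also measures the identifying power of optimization. With three responses and three causes, a block requires ten experiments and a firm five. Income effects raise the number to nine.

### 4.2 Two Goods

Consider firms choosing two inputs. For exposition, suppose $r(z)$ has density $f(y\mid z)$. Let $m=(m_{ij})$ and $\delta$ be the conditional means of $M$ and $\det M$ given $r(z)=y$. By (2) and Theorem 3.2, the density of the equilibrium response is, for almost every $t$,
$$f\cdot\big(1-\operatorname{tr}(m\nabla s)+\delta\det\nabla s\big),\qquad\text{evaluated at }z=s(y)+t .$$
Equation (3) includes
$$\partial_{z_j}f+\partial_{y_1}(fm_{1j})+\partial_{y_2}(fm_{2j})=0,\qquad j=1,2,$$
$$\partial_{z_2}(fm_{11})-\partial_{z_1}(fm_{12})+\partial_{y_2}(f\delta)=0 .$$
Linear prices reveal $f$. A quadratic surcharge on the first input then reveals $fm_{11}$. Integrating in $y_2$ gives in turn $fm_{21}=fm_{12}$, then $fm_{22}$, then $f\delta$. These two experiments therefore predict the response to every smooth convex tariff.

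For consumers, three experiments suffice: linear prices, a quadratic surcharge on the first good, and one on the second. This is verified in the proof of Theorem 4.1.

Linear prices alone fail even for linear factor demands $r(z)=c+Mz$. Let $g(c,M)\ge0$ be a nonzero smooth function with compact support among the negative definite $M$, and put
$$h=\big(\partial_{c_2}^2\partial_{M_{11}}+\partial_{c_1}^2\partial_{M_{22}}-\partial_{c_1}\partial_{c_2}\partial_{M_{12}}\big)g .$$
Integration by parts gives, for every smooth $\varphi$ and every $z$,
$$\int\varphi(c+Mz)\,h=0,\qquad\int M_{11}\,\varphi(c+Mz)\,h=-\int(\partial^2_{y_2}\varphi)(c+Mz)\,g .$$
The normalized positive and negative parts of $h$ are thus two populations with the same demand distribution at all prices. They differ in $fm_{11}$, so they respond differently to the surcharge.

### 4.3 Implications for Estimation

The recovery just described involves differentiating and integrating observed distributions. With more experiments this can be avoided. Let $D=\dim\mathbb F$, which is $\binom{a+b}{a}$ for blocks and $C_{k+1}$ for firms.

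**Corollary 4.2** Consider blocks or firms under A.1 and A.2. There are admissible matrices $S_1,\ldots,S_D$ and polynomials $\lambda_1,\ldots,\lambda_D$, not depending on the population, with the following property. If $r(z)$ has a density for each $z$, then for every schedule $s$ the density $f_s(\cdot\mid t)$ of $Y(s,t)$ exists for almost every $t$, and
$$f_s(y\mid t)=\sum_{j=1}^D\lambda_j(\nabla s(y))\,f_{S_j}\big(y\mid t+s(y)-S_jy\big)$$
for almost every $(y,t)$. ■

For two inputs, the density under any smooth convex tariff is a known linear combination of five experimental densities.

## 5 Markets and Partitions

The schedule an agent faces may itself be generated by other agents.

**Corollary 5.1** Draw $n\ge2$ firms independently from $n$ populations satisfying A.1, and let them trade competitively, with $\sum_ir_i(z)=\bar y$ for a fixed $\bar y\in\mathbb R^k$. The joint law of the equilibrium prices and allocation depends only on the $n$ response forms. Under A.2 it is therefore identified by $C_k$ experiments on each population separately. ■

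A settable system offers another source of information, since it can be partitioned in different ways. White and Chalak (2006, Section 2.3) contrast a firm's joint choice of capital and labor with its choice of labor when capital is set. One might hope that the responses in all partitions determine equilibrium, so that feedback experiments are unnecessary.

For $A\subset\{1,\ldots,k\}$, the *partition experiment* $A$ sets the quantities $y_i$, $i\in A$, and the prices $z_i$, $i\notin A$, at all possible values, independently of $U$. The firm optimizes the remaining quantities. We observe their joint law with the shadow prices $\partial v/\partial y_i$, $i\in A$.

**Theorem 5.2** For firms satisfying A.1, the $2^k$ partition experiments are together sufficient if and only if $k\le3$. ■

With four or more goods, two populations of profit maximizers can therefore agree in distribution under every partition and every setting, and yet respond differently to a quadratic tariff.

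## 6 Summary and Conclusion

For smooth agents whose heterogeneity is independent of their environment, and under convexity or contraction, the response form is exactly what is needed to predict the law of equilibrium. Recovering it takes $C_k$ experiments for firms, $C_{k+1}-C_k$ for consumers, and $\binom{a+b-1}{b}$ for general blocks.

These counts concern identification over a whole class. Particular populations or parametric subclasses may need fewer experiments, as may panel data. We have not treated corner solutions, kinked or nonconvex tariffs, multiple equilibria, or intercepts with limited support. Nor have we studied rates of estimation.

## 7 Mathematical Appendix

We use the following standard facts about $(\mathbb R^{2k},\omega)$ (Huybrechts, 2005, Proposition 1.2.30; Fulton and Harris, 1991, Theorem 17.5). For $m\le k$ let $P^m=\{\alpha\in\Lambda^m:\omega^{k-m+1}\wedge\alpha=0\}$, so that $P=P^k$.

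- Wedging with $\omega$ is injective on $\Lambda^m$ for $m<k$, and is bijective from $\Lambda^{k-1}$ to $\Lambda^{k+1}$.
- $\Lambda^m=P^m\oplus\omega\wedge\Lambda^{m-2}$. Hence $\dim P=\binom{2k}{k}-\binom{2k}{k-2}=C_{k+1}$.
- The group of linear maps preserving $\omega$ acts irreducibly on $P^m$ and transitively on nonzero covectors.

Let $\Pi$ project $\Lambda^k$ onto $P$ along $\omega\wedge\Lambda^{k-2}$. Let $\iota$ denote contraction. For a covector $\xi=\xi_y\cdot dy+\xi_z\cdot dz$, put $\xi^\#=\xi_z\cdot\partial_y-\xi_y\cdot\partial_z$, so that $\iota_{\xi^\#}\omega=\xi$. A bar denotes an object built from the first $k-1$ pairs of coordinates, so $\dim\bar P=C_k$. Spaces are complexified when we take Fourier transforms.

For real $\xi\ne0$, define a subspace $V(\xi)\subset\mathbb F$ and a linear map $\sigma(\xi)$ as follows.

| Class | $\alpha\in V(\xi)$ means | $\sigma(\xi)\beta$ | Domain of $\sigma(\xi)$ |
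|---|---|---|---|
| Blocks | $\xi\wedge\alpha=0$ | $\xi\wedge\beta$ | $\Lambda^{a-1}$ |
| Firms | $\xi\wedge\alpha=0$ | $\xi\wedge\iota_{\xi^\#}\beta$ | $P$ |
| Consumers | $\xi\wedge L^{-1}(\xi\wedge\alpha)=0$ | $\Pi(\xi\wedge\beta)$ | $\Lambda^{k-1}$ |

A compactly supported $\mathbb F$-valued distribution in $(y,z)$ satisfies (3) exactly when its Fourier transform at each $\xi\neq0$ lies in $V(\xi)$.

**Lemma 7.1** (a) The forms $\alpha(M)$ span $\mathbb F$ as $M$ ranges over any nonempty open set of matrices (of symmetric matrices, for optimizers). If $\alpha\in\mathbb F$ and $\alpha[S]=0$ for all admissible $S$, then $\alpha=0$.

(b) $V(\xi)$ is the range of $\sigma(\xi)$ and has dimension $N$.

**Proof.** (a) For blocks, both claims hold because distinct minors are linearly independent polynomials.

For optimizers, polynomial continuation lets $M$ and $S$ range over all symmetric matrices. Their graphs are dense among the Lagrangian planes, that is, the $k$-planes on which $\omega$ vanishes. Up to scale, $\alpha(M)$ is the decomposable form whose kernel is the graph of $M$. So the $\alpha(M)$ span a nonzero invariant subspace of $P$, which must be $P$. The forms in $P$ that vanish on all Lagrangian planes make up an invariant subspace that omits $dy_1\wedge\cdots\wedge dy_k$, so it is zero.

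(b) For blocks, $V(\xi)=\xi\wedge\Lambda^{a-1}$, of dimension $\binom{a+b-1}{a-1}=N$. For optimizers we may take $\xi=dz_k$, so that $\xi^\#=\partial_{y_k}$.

For firms, a form killed by $\xi\wedge$ can be written $dz_k\wedge(\gamma+dy_k\wedge\gamma')$, with $\gamma\in\bar\Lambda^{k-1}$ and $\gamma'\in\bar\Lambda^{k-2}$. It is primitive exactly when $\bar\omega\wedge\gamma=0$ and $\bar\omega\wedge\gamma'=0$. The second condition forces $\gamma'=0$. Thus $V(\xi)=dz_k\wedge\bar P$, of dimension $C_k$. Each $dz_k\wedge\gamma$ is the image of $dy_k\wedge\gamma\in P$. Conversely, contracting $\omega\wedge\beta=0$ gives $\omega\wedge\iota_{\xi^\#}\beta=-\xi\wedge\beta$, so $\sigma(\xi)\beta\in V(\xi)$.

For consumers, $\alpha\in V(\xi)$ exactly when $L^{-1}(\xi\wedge\alpha)=\xi\wedge\rho$ for some $\rho$, that is, when $\xi\wedge(\alpha-\omega\wedge\rho)=0$. Hence
$$V(\xi)=P\cap(\xi\wedge\Lambda^{k-1}+\omega\wedge\Lambda^{k-2})=\Pi(\xi\wedge\Lambda^{k-1}).$$
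Its codimension in $P$ is the dimension of $\Lambda^k$ modulo multiples of $dz_k$ and $\omega$. That quotient is
$$\big(\bar\Lambda^k/\bar\omega\wedge\bar\Lambda^{k-2}\big)\oplus dy_k\wedge\big(\bar\Lambda^{k-1}/\bar\omega\wedge\bar\Lambda^{k-3}\big)\cong0\oplus\bar P .$$
So $\dim V(\xi)=C_{k+1}-C_k$. ■

**Proof of Theorem 3.2** (i) Fix an agent. For a block or firm, (1) has a unique solution, by contraction or by strict concavity and coercivity. So $z\mapsto t=z-s(r(z))$ is a $C^1$ bijection. Its Jacobian is $\det(I-M\nabla s)>0$.

For a consumer, let $h(z,\ell)$ minimize $e(y,\ell)+z\cdot y$, with minimum $c(z,\ell)$. Then $r(z,c(z,\ell))=h(z,\ell)$ and $M=\partial h/\partial z$. For fixed $\ell$, $h$ is the response of the firm $v=-e(\cdot,\ell)$. So $(z,\ell)\mapsto(t,\ell)$ is a diffeomorphism with Jacobian $\det(I-M\nabla s)$.

The income needed to reach $\ell$ under the tariff is $t_0=\min_y[e(y,\ell)+T(y)+t\cdot y]$. By the envelope theorem, $\partial t_0/\partial\ell=\partial e/\partial\ell>0$. Clearly $t_0\to-\infty$ as $\ell\to-\infty$. Also $t_0\to\infty$ as $\ell\to\infty$, since the sublevel sets of the minimand at any fixed height are compact and decrease to the empty set. The same argument with $T=0$ applies to $w=c(z,\ell)$ and gives the same factor $\partial e/\partial\ell$. The two factors cancel.

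In all three classes, then, $\zeta\mapsto\tau$ is a diffeomorphism with Jacobian $\det(I-M\nabla s)$, along which $(Y,Z)=(r(\zeta),\zeta)$. Changing variables, applying (2), and taking expectations gives the formula.

The map from $(y,\tau)$ to $(y,\zeta)$ that defines $Z$ is a known homeomorphism. So $\Gamma[\nabla s]$ determines, and is determined by, the law of $Y(s,\tau)$ for almost every $\tau$. That law is weakly continuous in $\tau$, so it is determined for every $\tau$.

(ii) Equal forms give equivalence by (i). Agreement in all linear experiments gives equality of $\Gamma[S]$ for all admissible $S$, and hence of $\Gamma$ by Lemma 7.1(a). ■

**Proof of Theorem 3.3(i)** For one agent, consider the form $\delta_0(y-r(\zeta))\bigwedge_id(y_i-r_i(\zeta))$, where $\delta_0$ is the Dirac mass. Smoothing $\delta_0$ and $r$ exhibits it as a limit of pullbacks of top-degree forms on $\mathbb R^a$, so it is closed. For a block or firm it is that agent's $\Gamma$.

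For a consumer, put $\theta=dw-y\cdot dz$, so that $d\theta=-\omega$. On the graph of $r$ we have $dr=M\,dz+(\partial r/\partial w)\theta$. The closed form is therefore $\Gamma+\theta\wedge G$, where $G$ involves only $dy$ and $dz$. On forms involving only $dy$ and $dz$, $d=d_H+\theta\wedge\partial_w$. Closedness now reads
$$d_H\Gamma=\omega\wedge G,\qquad\partial_w\Gamma=d_HG .$$
Eliminating $G$ gives (3). The equations are linear, so by A.1 they pass to expectations. ■

**Proof of Theorem 3.3(ii)** Call $B$ a *bump* if it is the difference between the response forms of two populations with bounded slopes and has compact support in $(y,z)$. For consumers we require the difference to be the product of such a $B$ with Lebesgue measure in $w$, and we drop that factor. The Fourier transform $\hat B$ is smooth, and $\hat B(\xi)\in V(\xi)$ by part (i).

Fix $\xi\ne0$, and let $W\subset V(\xi)$ be the span of all the $\hat B(\xi)$. It is finite dimensional, hence closed. The first two steps show that $W=V(\xi)$.

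*Step 1: blocks and firms.* Take $M$ of norm below one for blocks, or symmetric negative definite for firms. Let $\Gamma_0$ be the form of the agent $r=Mz$. Perturb this agent to $r=Mz+\epsilon\psi(z)$, where $\psi$ is smooth with compact support, and is the gradient of such a function in the case of firms. For small $\epsilon$ the agent remains in the class. For firms, $v$ is recovered by a Legendre transform.

The perturbed form is the pullback of $\Gamma_0$ by $(y,z)\mapsto(y-\epsilon\psi(z),z)$. By Cartan's formula, its derivative at $\epsilon=0$ is $-d\iota_X\Gamma_0$, where $X=\psi(z)\cdot\partial_y$. So $W$ contains
$$\widehat{d\iota_X\Gamma_0}(\xi)=i\,\xi\wedge\iota_{\hat\psi(\kappa)\cdot\partial_y}\alpha(M),\qquad\kappa=\xi_z+M^\top\xi_y. \tag{4}$$
From the definition of $\alpha(M)$, for any vector $\nu=(\nu_y,\nu_z)$,
$$\iota_\nu\alpha(M)=\iota_{(\nu_y-M\nu_z)\cdot\partial_y}\alpha(M). \tag{5}$$

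For blocks, take $\psi=\phi e_i$ with $\hat\phi(\kappa)\ne0$. By (4), (5), and Lemma 7.1(a), $W$ contains $\xi\wedge\iota_\nu\alpha$ for all $\nu$ and all $\alpha\in\Lambda^a$. These span $\xi\wedge\Lambda^{a-1}$.

For firms, take $\psi=\nabla\phi$, so that $\hat\psi(\kappa)=i\kappa\hat\phi(\kappa)$. By (5), $W$ contains $\xi\wedge\iota_{\xi^\#}\alpha(M)$. In both cases Lemma 7.1 gives $W=V(\xi)$.

*Step 2: consumers.* The bumps for firms are still available. We obtain more from the expenditure functions
$$c(z,\ell)=\ell+u+\tfrac12z^\top Mz+\epsilon\phi(z,\ell),\qquad\phi=\phi_1(z)\cos\ell+\phi_2(z)\sin\ell,$$
where $\phi_1,\phi_2$ are smooth with compact support and $u$ is uniform on $[0,2\pi]$. For small $\epsilon$, the function $e(y,\ell)=\max_z[c(z,\ell)-z\cdot y]$ satisfies Definition 2.1(iii).

Let $\Gamma_{\epsilon,\ell}$ be the form of the firm with demand $Mz+\epsilon\nabla_z\phi(z,\ell)$. Substitute $w=c(z,\ell)$ in Definition 3.1 and use $c(z,\ell+2\pi)=c(z,\ell)+2\pi$. The form of this population is Lebesgue measure in $w$ times
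$$\frac1{2\pi}\int_0^{2\pi}(1+\epsilon\,\partial_\ell\phi)\,\Gamma_{\epsilon,\ell}\,d\ell .$$
Subtracting the uniform mixture of the firms leaves the bump $\frac{\epsilon}{2\pi}\int_0^{2\pi}\partial_\ell\phi\;\Gamma_{\epsilon,\ell}\,d\ell$. Its term of order $\epsilon$ vanishes. With $X_j=\nabla\phi_j\cdot\partial_y$, its coefficient of $\epsilon^2$ is $-R/2$, where
$$R=\phi_2\,d\iota_{X_1}\Gamma_0-\phi_1\,d\iota_{X_2}\Gamma_0 .$$
So $\hat R(\xi)\in W$.

Put $X=\phi_2X_1-\phi_1X_2$. Then
$$R=d\iota_X\Gamma_0-\big(d\phi_2\wedge\iota_{X_1}\Gamma_0-d\phi_1\wedge\iota_{X_2}\Gamma_0\big).$$
Apply $\iota_{X_1}\iota_{X_2}$ to $\omega\wedge\Gamma_0=0$, using $\iota_{X_j}\omega=d\phi_j$. This shows that the term in parentheses equals $\omega\wedge\iota_{X_1}\iota_{X_2}\Gamma_0$. Since $R$ is $P$-valued, $R=\Pi\,d\iota_X\Gamma_0$.

Choose $\phi_1=z_i$ near the support of $\phi_2$. Then $X+\nabla(z_i\phi_2)\cdot\partial_y=2\phi_2\,\partial_{y_i}$, and Step 1 covers the gradient term. By (4), $W$ contains $\Pi(\xi\wedge\iota_{\partial_{y_i}}\alpha(M))$. By (5) and Lemma 7.1(a), it contains $\Pi(\xi\wedge\iota_\nu\alpha)$ for all $\nu$ and all $\alpha\in P$.

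The forms $\iota_\nu\alpha$ span a nonzero invariant subspace of $P^{k-1}$, hence all of it. Since $\Lambda^{k-1}=P^{k-1}\oplus\omega\wedge\Lambda^{k-3}$, we conclude that $W=\Pi(\xi\wedge\Lambda^{k-1})=V(\xi)$.

*Step 3: superposition.* Each class, and each bound on slopes, is preserved by
$$r(z)\mapsto y_0+\lambda r\big((z-z_0)/\lambda\big),\qquad\lambda>0 .$$
For consumers the corresponding map is $c(z,\ell)\mapsto y_0\cdot z+\lambda^2c((z-z_0)/\lambda,\ell)$. So every translate of a bump $B$ is a bump, and so is the dilate $B_\lambda$ with transform $\lambda^b\hat B(\lambda\xi)$.

By compactness, finitely many bumps have transforms that span $V(\xi)$ throughout a neighborhood of the annulus $1/2\le|\xi|\le2$. Collect them as the columns of a matrix $B$. On that neighborhood $\hat B$ has constant rank $N$, so its Moore–Penrose inverse $\hat B^+$ is smooth.

Choose a smooth $\chi$ supported in the annulus with $\sum_{j\in\mathbb Z}\chi(2^{-j}\xi)=1$ for $\xi\ne0$. Define vector-valued weights $g_j$ by
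$$\hat g_j(\xi)=2^{jb}\,(\chi\hat B^+)(2^{-j}\xi)\,\hat\Delta(\xi).$$
Since $\hat\Delta(\xi)\in V(\xi)=V(2^{-j}\xi)$,
$$\Delta=\sum_jB_{2^{-j}}*g_j\quad\text{in }L^2. \tag{6}$$

Both $\chi\hat B^+$ and $|\xi|^{-2b}\chi\hat B^+$ are Fourier transforms of integrable functions. Young's inequality therefore gives
$$\|g_j\|_1\le K2^{jb}\|\Delta\|_1\qquad\text{and}\qquad\|g_j\|_1\le K2^{-jb}\|(\nabla^2)^b\Delta\|_1$$
for a constant $K$, where $\nabla^2$ is the Laplacian. Hence $\sum_j\|g_j\|_1<\infty$. We may replace each $g_j$ by its real part.

Thus (6) writes $\Delta$ as a mixture of bumps with signed weights of finite total mass. All the agents involved obey one bound on slopes, so their forms have uniformly bounded mass on each compact set, and the mixture converges locally as a measure. Wherever a weight is negative, exchange the two populations that define the bump. Normalizing the weights then gives the two required populations. ■

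**Proof of Theorem 4.1(i)** Write $\mathbb F=\bigoplus_j\mathbb F_j$, where forms in $\mathbb F_j$ have exactly $j$ factors $dz$. For $\alpha\in\mathbb F_j$, the value $\alpha[S]$ is a combination of $j\times j$ minors of $S$, so it vanishes when $\operatorname{rank}S<j$.

Admissible matrices of rank at most $j$ separate the points of $\mathbb F_j$. To see this, write an admissible $S$ as a sum of rank-one terms, using its singular value or spectral decomposition. By the Cauchy–Binet formula, $\alpha[S]=\sum_I\alpha[S_I]$, where $S_I$ runs over the sums of $j$ of these terms. Each $S_I$ is admissible, so Lemma 7.1(a) applies.

For $\xi=\eta\cdot dy$, the equation defining $V(\xi)$ respects the grading. So $V(\xi)=\bigoplus_jV_j(\eta)$, with $V_j(\eta)\subset\mathbb F_j$. Fix $\eta_0\ne0$. For each $j$, choose a set $\mathcal S_j$ of $\dim V_j(\eta_0)$ admissible matrices of rank at most $j$ that separates the points of $V_j(\eta_0)$. This uses $N$ matrices in all, and $\mathcal S_0=\{0\}$.

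The linear system
$$\alpha\in V_j(\eta),\qquad\alpha[S]=0\quad(S\in\mathcal S_j) \tag{7}$$
has coefficients polynomial in $\eta$, and has only the zero solution at $\eta_0$. It therefore has only the zero solution for almost every $\eta$.

Let $\Delta=\sum_j\Delta_j$ be the difference between the forms of two populations that agree in these experiments. Suppose $\Delta_i=0$ for all $i<j$. Theorem 3.2 gives $\Delta_j[S]=\Delta[S]=0$ for $S\in\mathcal S_j$. With $d_y=\sum_idy_i\wedge\partial_{y_i}$, the part of (3) with the fewest factors $dz$ reads
$$d_y\Delta_j=0\quad\text{(blocks and firms)},\qquad d_yL^{-1}d_y\Delta_j=0\quad\text{(consumers)}.$$
For consumers, $L^{-1}$ removes one $dz$, so $\partial_w\Delta$ does not enter this part.

Integrate $\Delta_j$ against a test function of $\zeta$. By A.1 the result is a finite measure in $y$. Its Fourier transform is continuous and solves (7) at each $\eta\ne0$, so it vanishes. Hence $\Delta_j=0$. By induction $\Delta=0$, and the populations are equivalent.

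For the designs of Section 4.2, take $k=2$ and $\xi=dy_1+dy_2$. For consumers, $V_1$ consists of the forms $\Pi(\xi\wedge(\beta_1dz_1+\beta_2dz_2))$. Their values at $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$ are $-\beta_1$ and $\beta_2$. For firms, $\beta_1+\beta_2=0$, so the first value suffices. In both cases $V_2=0$ by the dimension count. ■

**Proof of Theorem 4.1(ii)** We may assume that the list has $N-1$ schedules $s_1,\ldots,s_{N-1}$. By Lemma 7.1(b), choose real $\beta_1,\ldots,\beta_N$ such that the $\sigma(\xi)\beta_m$ are a basis of $V(\xi)$ for one $\xi$, and hence for almost every $\xi$.

The entries of $\sigma(\xi)$ are real homogeneous polynomials of one degree. For $\phi\in C_c^\infty(\mathbb R^{a+b},\mathbb R^N)$, put
$$\mathcal D\phi=\sum_m\sigma(\partial)\beta_m\,\phi_m .$$
Taking Fourier transforms shows that $\mathcal D\phi$ satisfies (3), and that $\mathcal D\phi\ne0$ if $\phi\ne0$.

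Let $\mathcal L\phi$ be the vector with entries $(\mathcal D\phi)[\nabla s_j(y)]$. Then $\mathcal L$ is an $(N-1)\times N$ matrix of differential operators of order at most two, with smooth coefficients. We use Gromov's device to find $\phi\ne0$ with $\mathcal L\phi=0$.

Seek a row $Q$ of $N$ operators of order at most $q$ with $Q\mathcal L^*=0$, where $*$ denotes the formal adjoint. This condition involves no derivatives of the coefficients of $Q$. At each point it is a homogeneous linear system with
$$N\binom{q+a+b}{a+b}\ \text{ unknowns}\qquad\text{and}\qquad(N-1)\binom{q+2+a+b}{a+b}\ \text{ equations}.$$
For large $q$ the unknowns outnumber the equations. On a small open set where the rank of the system is maximal, there is a smooth nonzero solution. On that set $\mathcal LQ^*=0$ and $Q^*\ne0$. Take $\phi=Q^*\chi$, where $\chi$ is a test function supported in that set with $Q^*\chi\ne0$.

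Apply Theorem 3.3(ii) to $\Delta=\mathcal D\phi$. By Theorem 3.2, the two resulting populations agree in the listed experiments and are not equivalent. Both properties persist when each is mixed, with weight $\varepsilon$, into a common population. ■

**Proof of Corollary 4.2** By Lemma 7.1(a), choose admissible $S_j$ whose evaluations form a basis of the dual of $\mathbb F$. Then $\alpha[S]=\sum_j\lambda_j(S)\alpha[S_j]$ for polynomials $\lambda_j$. By Definition 3.1, $\Gamma$ has a Lebesgue density $\gamma$. The map $(y,t)\mapsto(y,s(y)+t)$ has unit Jacobian, so Theorem 3.2 gives
$$f_s(y\mid t)=\gamma(y,s(y)+t)[\nabla s(y)]$$
almost everywhere. Apply this to $s$ and to each $S_j$. ■

**Proof of Corollary 5.1** Condition on all firms but the $i$th, and let $r_{-i}=\sum_{j\ne i}r_j$. Its Jacobian is symmetric negative definite, so it is injective. It is also onto: the problem of maximizing $\sum_{j\ne i}v_j(y_j)$ subject to $\sum_{j\ne i}y_j=y$ has a solution, and its multiplier $z$ satisfies $r_{-i}(z)=y$.

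Thus $s(y)=r_{-i}^{-1}(\bar y-y)$ has a symmetric positive definite Jacobian and is a schedule. Firm $i$ obtains $Y(s,0)$, which determines the prices and the other quantities. By Theorem 3.2, replacing population $i$ by one with the same form leaves the joint law unchanged. Replace the populations one at a time. ■

**Proof of Theorem 5.2** Call a monomial in $\Lambda^k$ *principal* if it contains exactly one of $dy_i,dz_i$ for each $i$. Every other monomial contains some $\omega_i=dy_i\wedge dz_i$.

For each firm, $z\mapsto(r_A(z),z_{A^c})$ is a diffeomorphism with absolute Jacobian $\det(-M_{AA})$. Up to a fixed sign, this is the coefficient in $\alpha(M)$ of the principal monomial that uses $dz_i$ for $i\in A$. As in the proof of Theorem 3.2, the partition experiments therefore reveal exactly the principal coefficients of $\Gamma$.

*Sufficiency for $k\le3$.* Let $\Delta$ be a difference of response forms whose principal coefficients vanish. If a coefficient of $\Delta$ is annihilated by a nonzero constant-coefficient operator in $y$, then it is zero, by the Fourier argument in the proof of Theorem 4.1(i).

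For $k=1$ all coefficients are principal. For $k=2$, primitivity gives $\Delta=g(\omega_1-\omega_2)$. Then $d\Delta=0$ gives $\partial_{y_2}g=0$, so $g=0$.

For $k=3$, primitivity gives
$$\Delta=\theta_1\wedge(\omega_2-\omega_3)+\theta_2\wedge(\omega_3-\omega_1)+\theta_3\wedge(\omega_1-\omega_2),\qquad\theta_i=g_{y_i}dy_i+g_{z_i}dz_i ,$$
where the subscripts on $g$ are labels. Let $x_i$ stand for either $y_i$ or $z_i$. For distinct $i,j,l$, the coefficient of $dx_i\wedge dx_j\wedge\omega_l$ in $d\Delta=0$ gives $\partial_{x_j}g_{x_i}=-\partial_{x_i}g_{x_j}$. Applying this three times,
$$\partial_{y_l}\partial_{y_j}g_{x_i}=-\partial_{y_l}\partial_{x_i}g_{y_j}=\partial_{x_i}\partial_{y_j}g_{y_l}=-\partial_{y_j}\partial_{y_l}g_{x_i}.$$
So $\partial_{y_j}\partial_{y_l}g_{x_i}=0$, and $\Delta=0$.

*Failure for $k\ge4$.* Take $\xi=\sum_idy_i$ and $\alpha\in V(\xi)$. With $\mu=dz_1\wedge\cdots\wedge dz_k$, write
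$$\alpha=H_0\,\mu+\sum_{i,l}H_{il}\,dy_i\wedge\iota_{\partial_{z_l}}\mu+(\text{terms with at least two factors }dy).$$
The equation $\xi\wedge\alpha=0$ gives $H_0=0$ and shows that $H_{il}$ does not depend on $i$. The equation $\omega\wedge\alpha=0$ gives $H_{il}=H_{li}$. So the principal coefficients obey the $k$ independent relations $H_0=0$ and $H_{11}=\cdots=H_{kk}$. The map from $V(\xi)$ to the principal coefficients thus has rank at most $2^k-k$.

Area-preserving linear maps of the separate $(y_i,z_i)$ planes preserve each $\omega_i$, and hence the span of the nonprincipal monomials. So the same bound holds for every $\xi$ with a nonzero component in each plane, which is almost every $\xi$.

Now $2^4-4=12<14=C_4$, and $2^k<C_k$ for $k\ge5$. The principal coefficients of $\sigma(\xi)\beta_1,\ldots,\sigma(\xi)\beta_N$ therefore form a polynomial matrix of rank less than $N=C_k$. It has a nonzero real polynomial null vector $p(\xi)$.

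For a nonzero test function $\chi$, the form $\Delta=\mathcal D(p(\partial)\chi)$ is nonzero, satisfies (3), and has vanishing principal coefficients. Theorem 3.3(ii) gives two populations that agree in every partition experiment. By Theorem 3.2(ii), some quadratic tariff distinguishes them. ■

## 8 References

Berry, S. and P. Haile (2018), "Identification of Nonparametric Simultaneous Equations Models with a Residual Index Structure," *Econometrica*, 86, 289-315.

Blomquist, S., A. Kumar, C.-Y. Liang, and W. Newey (2015), "Individual Heterogeneity, Nonlinear Budget Sets, and Taxable Income," cemmap Working Paper.

Blomquist, S. and W. Newey (2002), "Nonparametric Estimation with Nonlinear Budget Sets," *Econometrica*, 70, 2455-2480.

Bongers, S., P. Forré, J. Peters, and J. Mooij (2021), "Foundations of Structural Causal Models with Cycles and Latent Variables," *Annals of Statistics*, 49, 2885-2915.

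Dadgostari, F. and N. Nazemi (2026), "Equilibrium Causal Digital Twins: Validation, Transport, and Identification Limits," arXiv:2607.21667.

Dette, H., S. Hoderlein, and N. Neumeyer (2016), "Testing Multivariate Economic Restrictions Using Quantiles: The Example of Slutsky Negative Semidefiniteness," *Journal of Econometrics*, 191, 129-144.

Fu, J. (1989), "Monge-Ampère Functions, I," *Indiana University Mathematics Journal*, 38, 745-771.

Fulton, W. and J. Harris (1991). *Representation Theory: A First Course.* New York: Springer.

Gromov, M. (1986). *Partial Differential Relations.* Berlin: Springer.

Hausman, J. and W. Newey (2016), "Individual Heterogeneity and Average Welfare," *Econometrica*, 84, 1225-1248.

Hoderlein, S. and E. Mammen (2007), "Identification of Marginal Effects in Nonseparable Models without Monotonicity," *Econometrica*, 75, 1513-1518.

Huybrechts, D. (2005). *Complex Geometry: An Introduction.* Berlin: Springer.

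Hyttinen, A., F. Eberhardt, and P. Hoyer (2012), "Learning Linear Cyclic Causal Models with Latent Variables," *Journal of Machine Learning Research*, 13, 3387-3439.

Kono, H. (2025), "Untestability of Average Slutsky Symmetry," arXiv preprint.

Lychagin, V. (1979), "Contact Geometry and Non-Linear Second-Order Differential Equations," *Russian Mathematical Surveys*, 34, 149-180.

Marschak, J. (1953), "Economic Measurements for Policy and Prediction," in W. Hood and T. Koopmans (eds.), *Studies in Econometric Method.* New York: Wiley, pp. 1-26.

Mathis, L. and M. Stecconi (2024), "Expectation of a Random Submanifold: The Zonoid Section," *Annales Henri Lebesgue*, 7.

Matzkin, R. (2008), "Identification in Nonparametric Simultaneous Equations Models," *Econometrica*, 76, 945-978.

Pearl, J. (2000). *Causality.* New York: Cambridge University Press.

Rumin, M. (1994), "Formes Différentielles sur les Variétés de Contact," *Journal of Differential Geometry*, 39, 281-330.

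Strotz, R. and H. Wold (1960), "Recursive vs. Nonrecursive Systems: An Attempt at Synthesis," *Econometrica*, 28, 417-427.

White, H. and K. Chalak (2006), "A Unified Framework for Defining and Identifying Causal Effects," UCSD Department of Economics, manuscript.

White, H. and K. Chalak (2009), "Settable Systems: An Extension of Pearl's Causal Model with Optimization, Equilibrium, and Learning," *Journal of Machine Learning Research*, 10, 1759-1799.
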